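\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\square$\par\medskip}
\def\Risk{\mathrm{Risk}}
\def\Res{\mathrm{Res}}
\def\Rad{\mathrm{Rad}}
\def\Ent{\mathrm{Ent}}
\def\bE{\mathbf{E}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Accuracy certificates and the complexity of nonsmooth convex minimization in an arbitrary geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A First Order method which produces accuracy certificates does more than minimize: it recovers primal solutions from dual ones, tolerates oracle errors and solves monotone variational inequalities. Certificates are usually built method by method. We show that, in terms of oracle calls, they are almost free on every convex domain and for every norm. Any efficiency estimate of a deterministic minimization method which decreases no faster than $1/t$ is attained by certificates for arbitrary bounded vector fields, up to a factor $t^{o(1)}$ depending neither on the dimension nor on the geometry. If the estimate decreases no faster than $1/\sqrt t$, it is attained, up to such a factor, by Mirror Descent. Thus Mirror Descent, known to be universal for online learning, is also universal for deterministic black-box minimization.

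Both results follow from a new lower bound: up to subpolynomial factors in the number of steps and in the accuracy, the deterministic complexity of Lipschitz convex minimization is at least the sequential fat-shattering dimension of the domain.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and background.} We study the problem
$$
\min_{y\in Y}f(y),\eqno{(D)}
$$
where $Y$ is a convex compact subset of a normed space and $f$ is a Lipschitz convex function given by a First Order (FO) oracle. Cox, Juditsky and Nemirovski \cite{CJN} arrive at $(D)$ by dualizing a problem whose domain is accessible only through a Linear Optimization (LO) oracle. They recover a primal solution from an {\sl accuracy certificate} \cite{NOR}, that is, from weights $\lambda_s$ on the search points $y_s$ for which $\sum_s\lambda_s\la f'(y_s),y_s-u\ra$ is small for all $u\in Y$. Their approach reaches as far as one can supply minimization methods with certificates converging at the methods' own rate. They do so for Mirror Descent (MD) and two level methods, assuming that $Y$ has a good proximal setup, and they note that the resulting algorithms work for any bounded vector field.

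This suggests two questions about the geometry of $Y$, as opposed to particular algorithms.

\paragraph{A.} Suppose that {\sl some} method solves $(D)$ at a certain rate. Can certificates be produced at this rate, and for arbitrary vector fields?

\paragraph{B.} Is a distance-generating function (d.-g.f.) merely a convenient tool, or is every domain on which black-box minimization is fast also one on which MD is fast?

\medskip
The difficulty is the same in both. A minimization method sees function values and may rely on the exact consistency of all answers with one convex function. A procedure for arbitrary fields has neither advantage. Here is what is known.

$\bullet$ Certificates exist for subgradient and cutting plane schemes \cite{Nes09,NOR,CJN,GGD,Gladin}; see also \cite{GW} for implicit primal-dual guarantees in unconstrained minimization. The black-box reduction of \cite{KMJB} adapts any method to an inexact oracle, but multiplies the oracle error by the number of steps.

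$\bullet$ On classical domains, such as high-dimensional $\ell_p$-balls with their own norms, both questions are answered by matching upper and lower bounds \cite{NYu,GN}. For nondual $\ell_p/\ell_q$ settings see \cite{BGMM}.

$\bullet$ For general domains, MD is nearly optimal in {\sl online} convex optimization \cite{SST}, whose complexity is governed by the sequential fat-shattering dimension \cite{RST}. The general lower bound for {\sl minimization}, due to Srebro and Sridharan (see \cite{Sri}), is the ordinary fat-shattering dimension. It gives near-optimality of MD when the two dimensions are comparable. They can be arbitrarily far apart, and the general case was left open in \cite{Sri}.

\paragraph{Contents of this paper.} We prove that the sequential dimension is a lower bound for deterministic minimization, up to subpolynomial factors (Theorem \ref{th:low}). As a consequence, up to a factor $t^{o(1)}$, question {\bf A} has a positive answer for all rates $t^{-\alpha}$ with $\alpha\le1$ (Theorem \ref{th:cert}), and MD matches every deterministic method when $\alpha\le1/2$ (Theorem \ref{th:md}). Nothing is assumed about the domain or the norm.

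Section \ref{s:main} states the lower bound and derives the result on certificates. Section \ref{s:low} proves the lower bound. Section \ref{s:md} treats Mirror Descent, and section \ref{s:app} gives applications. Two auxiliary proofs are in the appendix. Throughout, $O(1)$ denotes a positive absolute constant.

\section{Complexity and accuracy certificates}\label{s:main}
\subsection{Situation}
Let $(E,\|\cdot\|)$ be a finite-dimensional normed space, $G$ the unit ball of the conjugate norm $\|\cdot\|_*$, and $Y\subset E$ a convex compact set with more than one point. By scaling and shifting, we assume that $Y$ has diameter 1 and contains the origin.

A {\sl method} generates points $y_1,y_2,\ldots\in Y$, each a deterministic function of the preceding answers $(f(y_s),f'(y_s))$. We set
$$
\Risk(t)=\inf_{\rm methods}\ \sup_{f,f'}\Big[\min_{s\le t}f(y_s)-\min_Yf\Big],
$$
where $f$ runs through the convex 1-Lipschitz functions on $E$ and $f'$ through their subgradient fields. The functions $\|\cdot-u\|$, $u\in Y$, show that $\Risk(1)\ge1/2$.

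A {\sl certifying procedure} queries an arbitrary field $g:Y\to G$ at $t$ adaptively chosen points $y_s\in Y$ and returns weights $\lambda_s\ge0$ with unit sum. We set
$$
\Res(t)=\inf_{\rm procedures}\ \sup_g\ \max_{u\in Y}\sum_{s=1}^t\lambda_s\la g(y_s),y_s-u\ra .
$$
The inner maximum is the {\sl resolution} of the certificate. By convexity, $\Risk(t)\le\Res(t)$.

An {\sl $r$-tree of depth $D$} is a complete binary tree of depth $D$ with points of $Y$ at the leaves and a vector $g\in G$ at every inner node, such that $\la g,u-u'\ra\ge r$ whenever $u$ is a leaf in the right branch of the node and $u'$ is a leaf in its left branch. The largest depth $D(r)$ of an $r$-tree is the {\sl sequential fat-shattering dimension}.

We need two results of Rakhlin, Sridharan and Tewari \cite{RST}. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, and call a sequence {\sl predictable} if its $s$-th term depends only on $\sigma_1,\ldots,\sigma_{s-1}$. Let $g_1,\ldots,g_t\in G$ be predictable and $0<\alpha\le1$.
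\begin{itemize}
\item[(R1)] There are at most $(2et/\alpha)^{D(\alpha)}$ predictable real sequences such that, for every $u\in Y$ and every $\sigma$, one of them is within $\alpha$ of $\la g_s,u\ra$ for all $s\le t$.
\item[(R2)] $\displaystyle\frac1t\,\bE\max_{u\in Y}\sum_{s\le t}\sigma_s\la g_s,u\ra\le4\alpha+\frac{12}{\sqrt t}\int_\alpha^1\sqrt{D(r)\ln(2et/r)}\,dr.$
\end{itemize}

\subsection{Main results}
Put $\kappa(n)=\exp\{C\sqrt{\ln(n+2)\ln\ln(n+2)}\}=n^{o(1)}$, where $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{th:low}
Let $Y$ admit an $\epsilon$-tree of depth $D$, and let $n\ge\max[D,1/\epsilon]$ be an integer. Then
$$
\Risk(N)\ge\epsilon/\kappa(n)\quad\hbox{whenever}\quad1\le N\le D/\kappa(n).
$$
\end{theorem}
For proof, see section \ref{s:low}. The next statement goes in the opposite direction. It is a symmetrization bound of a known kind (cf.\ \cite{RST,BGMM}), for which we claim no novelty; a proof is given in section \ref{a:up}.

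\begin{proposition}\label{p:up}
For every $t\ge1$,
$$
\Res(t)\le O(1)\frac{\ln^2(2t)}t\Big[1+\sup_{r\ge1/t}r\min[D(r),t]\Big].
$$
\end{proposition}

\begin{theorem}\label{th:cert}
For every $t\ge1$,
$$
\Risk(t)\le\Res(t)\le O(1)\kappa^2(t)\ln^2(2t)\,\max_{s\le t}\frac st\,\Risk(s).
$$
In particular, if $\Risk(s)\le cs^{-\alpha}$ for all $s\le t$, with $\alpha\le1$, then $\Res(t)\le c\,t^{-\alpha+o(1)}$, where $o(1)$ depends only on $t$.
\end{theorem}
{\bf Proof.} Let $r\ge1/t$ be such that $D:=\min[D(r),t]\ge1$; then $r\le1$. There exists $s\le t$ with
\begin{equation}\label{e:s}
D\le2\kappa(t)s,\qquad r\le2\kappa(t)\Risk(s).
\end{equation}
Indeed, take $s=1$ if $D<\kappa(t)$. Otherwise take $s=\lfloor D/\kappa(t)\rfloor$ and apply Theorem \ref{th:low} with $n=t$. It remains to substitute (\ref{e:s}) into Proposition \ref{p:up} and to recall that $\Risk(1)\ge1/2$.\qed

\paragraph{Discussion.} A tree immediately defeats a certifying procedure: at each node, the oracle cuts off the query and moves to the branch lying farther from it. But these cuts need not come from a convex function, since a later cut may pass above a value reported earlier. To restore consistency one can spend part of the tree on making each new cut constant on all earlier queries. This may cost a number of levels proportional to the number of those queries, which leaves only about $\sqrt D$ steps. Two devices reduce the cost to $n^{o(1)}$ levels per step.
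\begin{itemize}
\item On any $n$ points there is a convex function with Lipschitz constant $n^{o(1)}$ which has, at each of them, a corner in all but $n^{o(1)}$ directions (Lemma \ref{l:corner}). A new cut which vanishes on these few directions can be hidden in the corner.
\item This function must stay small near the remaining candidate minimizers, whose barycenter moves. We therefore run $n^{o(1)}$ copies of the method, and split every linear form into parts, each almost blind to the barycenters met by one of the copies (Lemma \ref{l:calm}).
\end{itemize}

\section{The lower complexity bound}\label{s:low}
\subsection{Preliminaries}
We may assume that $n$ exceeds a large absolute constant, since otherwise $\kappa(n)>n$ and there is nothing to prove. Set
$$
L=\lfloor\log_2n\rfloor+1,\qquad d=\big\lceil\sqrt{\ln n/\ln\ln n}\,\big\rceil,\qquad M=L^{3d},
$$
$$
\Lambda=M^4,\qquad H=M^{15},\qquad\beta=\exp\{-4ML^dH\}.
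$$
Then $n<2^L$ and $n\le L^{d^2}$. As $n\to\infty$, $M$ outgrows every fixed power of $L$, while every fixed power of $M$ is $o(n)$; we use this freely. Since $M^{18}\le\kappa(n)$, it suffices to show that
\begin{equation}\label{e:goal}
\Risk(N)\ge\epsilon/M^6\quad\hbox{for }1\le N\le D/M^{18}.
\end{equation}

\paragraph{Corners.} For a seminorm $p$ and a subspace $V$, let $p^V(z)=\inf_{v\in V}p(z-v)$.

\begin{lemma}\label{l:corner}
Let $p_1\ge\ldots\ge p_N$ be seminorms on $E$, $N\le n$, let $\varrho>0$, and let points $z_j$, $j\in A\subset\{1,\ldots,N\}$, satisfy $p_j(z_j)\le\varrho$. Then there are convex functions $\Phi_1\ge\ldots\ge\Phi_N$ such that $\Phi_j$ is $M^3$-Lipschitz w.r.t.\ $p_j$, $|\Phi_j(0)|\le M^3\varrho$, and for every $j\in A$
\begin{equation}\label{e:corner}
\Phi_j(z)\ge\Phi_j(z_j)+\la b_j,z-z_j\ra+p_j^{V_j}(z-z_j)-\varrho/n\qquad\forall z\in E
\end{equation}
with some vector $b_j$ and some subspace $V_j$ of dimension at most $M$.
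\end{lemma}
For proof, see section \ref{a:corner}.

\paragraph{Stable sets.} An {\sl $R$-split} of a finite set $U\subset Y$ consists of $g\in G$ and two subsets $U^\pm\subset U$, each of size at least $e^{-2M}|U|$, with $\la g,u-u'\ra\ge R$ for all $u\in U^+$, $u'\in U^-$. A set with no $R$-split is {\sl $R$-stable}. The idea of passing to stable subsets comes from \cite{MS,GGKM}. We use four elementary facts.

\smallskip
(F1) {\sl If $U$ is $R$-stable and $g\in G$, then $\la g,\cdot\ra$ maps all but a fraction $2e^{-2M}$ of $U$ into a segment of length $R$.} Take the segment between the lower and upper $e^{-2M}$-quantiles.

(F2) {\sl No set $U$ of at least two leaves of the given $\epsilon$-tree is $\epsilon$-stable.} Descend from the root, always into the branch holding more of $U$. The $D$ discarded branches hold $|U|-1$ points. So one of them, and hence also its sibling, holds at least $|U|/(2D)$ points.

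(F3) {\sl A function of oscillation at most $a$ on a finite set is at most its mean plus $\eta$ on a fraction at least $\eta/(a+\eta)$ of the set.} This is Markov's inequality.

(F4) {\sl If the inner nodes of a complete binary tree of depth $mH$ are colored with $m$ colors, then it has a monochromatic complete subtree of depth $H$} (cf.\ \cite{ALMM}). Here the two successors of a node of the subtree may lie anywhere in its two branches, and the leaves are leaves of the original tree. Indeed, by induction, the maximal depths for the $m$ colors add up to at least the depth of the tree. If the vectors of these depths for the two branches of the root differ, their entrywise maximum gains a unit. If they coincide, the color of the root gains a unit.

\subsection{Controlling the history of a linear form}\label{s:hist}
The construction will run in at most $n$ {\sl stages}. Stage $s=1,2,\ldots$ produces a {\sl scale} $R_s$, which is one of the at most $L$ numbers $2^j\epsilon\le1$, $j=0,1,\ldots$, and a finite set $W_s\subset Y$ with barycenter $c_s$, such that for every $g\in G$
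\begin{equation}\label{e:conc}
|\{u\in W_s:\ |\la g,u-c_s\ra|>4R_s\}|\le e^{-M}|W_s|.
\end{equation}
It then prunes $W_s$ to a subset $W_s^\circ$, which will contain all later sets $W_t$. We first describe the pruning and what it achieves. All notions below refer to a fixed scale $R$.

\paragraph{Words and pools.} A {\sl word} is a sequence $\theta=(j_1,\ldots,j_i)$, $0\le i\le d$, of elements of $\{0,\ldots,L-1\}$. An integer {\sl fits} $\theta$ if its binary digits in positions $j_1,\ldots,j_i$ equal 1. Let $S(\theta,t)$ be the set of stages $s<t$ of scale $R$ which fit $\theta$. Put
$$
\rho=2^{d+3}R,\qquad\rho_i=6^i\rho,\qquad J_0=n,\qquad J_{i+1}=1+2\lfloor9LJ_i/M\rfloor.
$$
For a word $\theta$ of length $i$, let $\cG(\theta,t)$ consist of all $g$ with $\|g\|_*\le2^i$ whose {\sl history} $s\mapsto\la g,c_s\ra$ is, on $S(\theta,t)$, uniformly within $\rho_i$ of a step function with at most $J_i$ jumps. For the empty word this set is $G$.

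Rounding the values of these step functions to multiples of $\rho_i$ leaves at most $n$ possible values, hence at most $n^{3J_i}$ functions. For each rounded function we pick, if possible, one member of $\cG(\theta,t)$ whose history is within $3\rho_i/2$ of it. For $i<d$, the picked vectors form the {\sl pool} $\cP(\theta,t)$, which is fixed before stage $t$. Thus $\ln|\cP(\theta,t)|\le3LJ_i$, and every member of $\cG(\theta,t)$ has history within $3\rho_i$, on $S(\theta,t)$, of that of a pool member.

\paragraph{Marks and pruning.} Let $g$ belong to a pool $\cP=\cP(\theta,\tau)$. The first {\sl mark} of $g$ is the first stage $s\ge\tau$ of scale $R$. After a mark $s$, the next mark is the first stage $t>s$ of scale $R$ with $|\la g,c_t-c_s\ra|>\rho$. Let $\cP_{s,k}$ be the set of members whose $k$-th mark is $s$. Call $u$ an {\sl outlier} for $g\in\cP_{s,k}$ if $|\la g,u-c_s\ra|>\rho/2$.

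We obtain $W_s^\circ$ by deleting from $W_s$ every point which, for some pool of scale $R_s$ and some $k$, is an outlier for more than $e^{-M/2}|\cP_{s,k}|$ members of $\cP_{s,k}$. There are at most $n^3$ pairs $(\cP,k)$. By (\ref{e:conc}) and Markov's inequality,
\begin{equation}\label{e:prune}
|W_s\setminus W_s^\circ|\le n^3e^{-M/2}|W_s|\le n^{-4}|W_s|.
\end{equation}

Let $t$ fit a word $\theta=(j_1,\ldots,j_d)$. Divide $S(\theta,t)$ into two {\sl groups}: the stages less than $2^{j_d}\lfloor t/2^{j_d}\rfloor$, and the others. Call $g\in G$ {\sl $\theta$-calm} at stage $t$ if $|\la g,c_s-c_{s'}\ra|\le MR$ whenever $s,s'$ are in the same group.

\begin{lemma}\label{l:calm}
Let stages $1,\ldots,t-1$ be completed as described. Then every $g\in G$ can be written as $g=2^d\sum_\theta g^\theta$, where $\theta$ runs through the words of length $d$ which $t$ fits, and $g^\theta$ is $\theta$-calm at stage $t$.
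\end{lemma}
{\bf Proof.} $1^0$. {\sl Pool members have few marks.} Let $g\in\cP_{s,k}\cap\cP_{s',k+1}$. The mean of $\la g,u-c_s\ra$ over $W_{s'}$ exceeds $\rho$ in magnitude, and $\|g\|_*\le2^d$. Hence the outliers for $g$ form a fraction at least $\rho/2^{d+1}\ge1/n$ of $W_{s'}$. Since $W_{s'}\subset W_s^\circ$, double counting gives
$$
|\cP_{s,k}\cap\cP_{s',k+1}|\le ne^{-M/2}|\cP_{s,k}|.
$$
Summing over $s,s'$, we see that a fraction at most $n^2e^{-M/2}\le e^{-M/3}$ of the members having a $k$-th mark also have a $(k+1)$-st one. So no member has more than $1+3M^{-1}\ln|\cP|$ marks. Consequently:
\begin{quote}
$(*)$ If $\theta$ has length $i$, then on the completed stages $s\ge\tau$ of scale $R$ the history of a member of $\cP(\theta,\tau)$ is within $\rho$ of a step function with at most $\lfloor9LJ_i/M\rfloor$ jumps.
\end{quote}

$2^0$. {\sl One splitting.} Let $\theta$ have length $i<d$ and let $g\in\cG(\theta,t)$. Let $0=\tau_0<\tau_1<\ldots<\tau_m=t$ be the partial sums of the binary expansion of $t$, starting from the leading digit. Put $g_0=0$ and $g_m=g$. For $0<a<m$ we have $g\in\cG(\theta,\tau_a)$, so we can choose $g_a\in\cP(\theta,\tau_a)$ with history within $3\rho_i$ of that of $g$ on $S(\theta,\tau_a)$. Then $g=\sum_a(g_a-g_{a-1})$.

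Let $\tau_a-\tau_{a-1}=2^j$, and let $\theta j$ be $\theta$ with $j$ appended. Consider the history of $g_a-g_{a-1}$ on $S(\theta j,t)$.
\begin{itemize}
\item Before $\tau_{a-1}$ it is at most $6\rho_i=\rho_{i+1}$ in magnitude.
\item No stage in $[\tau_{a-1},\tau_a)$ belongs to $S(\theta j,t)$, because these stages have digit 0 in position $j$.
\item On $[\tau_a,t)$, which is empty when $a=m$, it is by $(*)$ within $2\rho\le\rho_{i+1}$ of a step function with at most $2\lfloor9LJ_i/M\rfloor$ jumps.
\end{itemize}
Also $\|g_a-g_{a-1}\|_*\le2^{i+1}$. Hence $g_a-g_{a-1}\in\cG(\theta j,t)$.

$3^0$. Starting from the empty word, apply $2^0$ to all terms $d$ times. We have $J_{i+1}\le\max[1,27LJ_i/M]\le\max[1,J_i/L^d]$, so $J_{d-1}\le L^d$ and $\lfloor9LJ_{d-1}/M\rfloor=0$. Thus the history of each final term is within $\rho_d$ of a constant on each of the two groups. After division by $2^d$, the term belongs to $G$ and its history oscillates on a group by at most $16\cdot6^dR\le MR$.\qed

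\subsection{Construction}
Fix a method. A {\sl label} is a pair $(R,\theta)$ of a scale and a word of length $d$; there are at most $L^{d+1}\le M$ labels. We run a separate copy of the method for each label. Every stage answers one query of one copy, and we stop as soon as some copy has received $N$ answers. This takes at most $NM\le D/M^{17}$ stages.

Let $U_1$ be the set of the $2^D$ leaves of the given tree. Stage $t$ starts with a set $U_t\subset U_1$ such that
\begin{equation}\label{e:size}
|U_t|\ge2^{D-(t-1)M^{17}}.
\end{equation}
Since $n^{-4}\beta^L\ge2^{-M^{17}}$, this implies $\beta^L|U_t|\ge2$.

\paragraph{A. Choosing the scale.} Start with $U'=U_t$ and the largest scale $R$. As $2R>1$, the set $U'$ is $2R$-stable. While $R>\epsilon$ and $U'$ has an $R$-stable subset of size at least $\beta|U'|$, replace $U'$ by this subset and halve $R$. On termination, $|U'|\ge\beta^{L-1}|U_t|$, the set $U'$ is $2R$-stable, and every subset of $U'$ of size at least $\beta|U'|$ has an $R$-split. When $R=\epsilon$, the last claim follows from (F2). Set $R_t=R$ and $r=R/M$.

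\paragraph{B. Choosing the word.} A {\sl $\theta$-bush} is a family of sets $Q_\sigma\subset U'$, $\sigma\in\{\pm1\}^H$, each of size $\lceil\beta|U'|\rceil$, together with predictable sequences of $\theta$-calm vectors $g_i$ and reals $\vartheta_i$, such that
\begin{equation}\label{e:bush}
a_i^\sigma(u):=\sigma_i[\la g_i,u\ra-\vartheta_i]\le-r\qquad\forall u\in Q_\sigma,\ i\le H.
\end{equation}
The sets $Q_\sigma$ are then disjoint.

Every $Q\subset U'$ with $|Q|\ge|U'|/2$ contains a bush. To see this, take an $R$-split $g,Q^\pm$ of $Q$. By Lemma \ref{l:calm}, some $\theta$-calm form has means over $Q^+$ and $Q^-$ differing by at least $R/(2L)^d\ge4r$. By (F3), we can shrink $Q^\pm$ to sets of size at least $e^{-3M}|Q|$ which this form separates by $2r$. Color the split with $\theta$, and repeat in both parts down to depth $L^dH$. All sets met have size at least $\frac12e^{-3ML^dH}|U'|\ge\beta|U'|$, so the splits exist. Now apply (F4) and trim the sets at the leaves to the required size.

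Remove bushes from $U'$ one after another until less than half of $U'$ is left. Choose the word $\theta$ whose bushes cover the most points, and let $W_t$ be the union of these bushes. Then $|W_t|\ge|U'|/M$. By (F1), any $g\in G$ maps all but a fraction $2Me^{-2M}\le e^{-M}$ of $W_t$ into a segment of length $2R$. Its mean is within $e^{-M}\le R$ of this segment, so (\ref{e:conc}) holds. The label of the stage is $(R,\theta)$.

Note that $t$ fits $\theta$. For the same reason, all earlier stages with this label belong to $S(\theta,t)$.

\paragraph{C. Pruning.} Form $W_t^\circ$ as in section \ref{s:hist}.

\paragraph{D. Answering.} Let the copy labeled $(R,\theta)$ have received values $f_i$ at points $y_i$, $i<j$, and let $y_j$ be its current query. Call an affine function $h$ {\sl admissible} if
\begin{itemize}
\item[(a)] $h$ is $\Lambda$-Lipschitz;
\item[(b)] $h(y_i)\le f_i$ for all $i<j$;
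\item[(c)] $h\le0$ on at least $n^{-4}\beta|U'|$ points of $W_t^\circ$.
\end{itemize}
Sufficiently negative constants are admissible, and by compactness some admissible $h_j$ maximizes $h(y_j)$. Set $f_j=h_j(y_j)$. The copy is given the value $f_j$ and the vector $\nabla h_j$, both divided by $\Lambda$. Finally, put $U_{t+1}=\{u\in W_t^\circ:h_j(u)\le0\}$. Then $|U_{t+1}|\ge n^{-4}\beta^L|U_t|$, so (\ref{e:size}) persists.

By induction on $j$, the functions $h_i$, $i<j$, used earlier for this copy remain admissible, and therefore $h_i(y_j)\le f_j$. In particular, if $y_j$ repeats a query $y_i$, we may and do take $h_j=h_i$.

\subsection{Analysis}
We first show that at each stage there is a large supply of cuts.

\begin{lemma}\label{l:cut}
Let stage $t$ have label $(R,\theta)$, and put $r=R/M$, $\delta=r/\Lambda$. For every subspace $V$ with $\dim V\le M$ and every $b$ with $\|b\|_*\le n$, there is a vector $g$ such that
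\begin{itemize}
\item[{\rm(i)}] $\|g\|_*\le2$, $g$ vanishes on $V$, and $|\la g,c_s-c_t\ra|\le\delta/2$ for all $s\in S(\theta,t)$;
\item[{\rm(ii)}] $\la b+g,u-c_t\ra\le-r/4$ for at least $n^{-4}\beta|U'|$ points $u\in W_t^\circ$.
\end{itemize}
\end{lemma}
{\bf Proof.} $1^0$. By (F3) and (\ref{e:prune}), the set $W'=\{u\in W_t^\circ:\la b,u-c_t\ra\le r/8\}$ makes up a fraction at least $2n^{-4}$ of $W_t$, and hence of one of its bushes. Fix this bush. Its sets have equal size, so a fraction at least $n^{-4}$ of the sign vectors $\sigma$ satisfy
\begin{equation}\label{e:dense}
|Q_\sigma\cap W'|\ge n^{-4}|Q_\sigma|.
\end{equation}

$2^0$. Choose a representative in each nonempty group of $S(\theta,t)$, and put $e_s=c_s-c_{\bar s}$, where $\bar s$ represents the group of $s$. Let $V^+$ be spanned by $V$ and the at most two vectors $c_{\bar s}-c_t$. Then $c_s-c_t\in e_s+V^+$. Let
$$
Z=\big\{c_t+v+\Lambda w:\ v\in V^+,\ \|v\|\le\Lambda,\ w\in{\rm Conv}\{0,\pm e_s\}\big\}.
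$$
Call $\sigma$ {\sl bad} if some $z=c_t+v+\Lambda w\in Z$ has $a_i^\sigma(z)<-r/2$ for all $i$. We claim that the fraction of bad $\sigma$ is less than $n^{-4}$.

Let $\sigma$ be bad. Moving $v$ to a fixed $r/4$-net of the ball of radius $\Lambda$ in $V^+$, we get
$$
a_i^\sigma(c_t+v)+\Lambda\sigma_i\la g_i,w\ra\le-r/4,\qquad i\le H.
$$
Since $g_i$ is calm, the second term is at most $B:=\Lambda MR=M^6r$ in magnitude. So the inequalities survive clipping the first term to $[-2B,2B]$. The sum of the clipped left-hand sides is affine in $w$, so it is at most $-Hr/4$ for some $w\in\{0,\pm e_s\}$.

For fixed $v,w$ and random $\sigma$, this sum is a martingale with increments bounded by $3B$. By Azuma's inequality, it is at most $-Hr/4$ with probability at most
$$
\exp\{-Hr^2/(288B^2)\}=\exp\{-M^3/288\}.
$$
There are at most $(1+8\Lambda/r)^{M+2}(2n+1)\le e^{M^2}$ pairs $(v,w)$, and the claim follows.

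$3^0$. Take $\sigma$ which satisfies (\ref{e:dense}) and is not bad. By the minimax theorem, some convex combination $\bar a$ of the $a_i^\sigma$ is at least $-r/2$ on $Z$. Let $\bar g\in G$ be its gradient. For a vector $g$, let $\nu(g)$ be the norm of the restriction of $g$ to $V^+$ plus $\max_s|\la g,e_s\ra|$ (an empty maximum is 0). Then
$$
\mu:=\bar a(c_t)+r\ge r/2+\Lambda\nu(\bar g).
$$
By (\ref{e:bush}), $\la\bar g,u-c_t\ra\le-\mu$ on $Q_\sigma$. Hence $g^0=\frac r{2\mu}\bar g$ belongs to $G$, has $\nu(g^0)\le\delta/2$, and satisfies $\la g^0,u-c_t\ra\le-r/2$ on $Q_\sigma$.

Let $g^1$ be a norm-preserving extension of the restriction of $g^0$ to $V^+$, and put $g=g^0-g^1$. Then $\|g\|_*\le2$, $g$ vanishes on $V^+$, and
$$
|\la g,c_s-c_t\ra|=|\la g,e_s\ra|\le\nu(g^0)\le\delta/2 .
$$
On $Q_\sigma\cap W'$ we have $\la b+g,u-c_t\ra\le r/8-r/2+\delta/2\le-r/4$.\qed

\paragraph{Proof of Theorem \ref{th:low}.} Consider the copy which received $N$ answers. Let $(R,\theta)$ be its label, and let $r,\delta$ be as in Lemma \ref{l:cut}. The function $f=\Lambda^{-1}\max_jh_j$ is convex and 1-Lipschitz. Since $h_i(y_j)\le f_j=h_j(y_j)$ for all $i,j$, the answers given to the copy are values and subgradients of $f$. Also $f\le0$ on the last set $U_t$, which is nonempty. So it remains to bound the values $f_j$ from below. We do this by comparing the choices made in step {\bf D} with functions built after the run, when all queries are known.

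\smallskip
$1^0$. Write $\bar c_j$ for the barycenter at the stage of the $j$-th answer, and put $z_j=y_j-\bar c_1$. Let
$$
G_j=\{g:\ \|g\|_*\le2,\ |\la g,\bar c_i-\bar c_1\ra|\le\delta\ \ \forall i\le j\},\qquad p_j(z)=\max_{g\in G_j}\la g,z\ra .
$$
These seminorms do not increase with $j$, and $p_j\le2\|\cdot\|$, $p_j(\bar c_j-\bar c_1)\le\delta$. Put $K=M^3$ and $\varrho=4\delta$. Apply Lemma \ref{l:corner} with $A=\{j:p_j(z_j)\le\varrho\}$, and set
\begin{equation}\label{e:phi}
\phi_j(z)=\max\big[\Phi_j(z)+4K\varrho,\ 12K(p_j(z)-\varrho/2)\big],\qquad v_j=\phi_j(z_j)-j\varrho/n.
\end{equation}
The functions $\phi_j$ do not increase with $j$. For $j\in A$, the first term of the maximum is at least $2K\varrho$ at $z_j$. For $j\notin A$, the first term at $z_j$ is at most $6Kp_j(z_j)$, while the second is at least $6Kp_j(z_j)>6K\varrho$. In both cases $v_j\ge K\varrho$.

We show by induction that $f_j\ge v_j$. It suffices to find an affine function $h$ which satisfies (a) and (c) at the stage of the $j$-th answer, and has $h(y_j)=v_j$ and $h(y_i)\le v_i$ for $i<j$.

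\smallskip
$2^0$. Suppose that the second term in (\ref{e:phi}) attains the maximum at $z_j$. Take $b\in G_j$ with $\la b,z_j\ra=p_j(z_j)$, and set
$$
h(y)=12K\big(\la b,y-\bar c_1\ra-\varrho/2\big)-j\varrho/n.
$$
This function is $24K$-Lipschitz, $h(y_j)=v_j$, and $h(y_i)\le\phi_j(z_i)-j\varrho/n\le v_i$ for $i<j$. Moreover, $h(u)\le0$ whenever $\la b,u-\bar c_j\ra\le\delta$. So (c) follows from (F3) and (\ref{e:prune}).

\smallskip
$3^0$. Otherwise $j\in A$, and the first term attains the maximum. Sending $z$ to infinity in (\ref{e:corner}) shows that $\|b_j\|_*\le2K$. Apply Lemma \ref{l:cut} to $V_j$ and $b_j$, and set
$$
h(y)=v_j+\la b_j+g,y-y_j\ra .
$$
Then (a) holds. By (i), $g$ belongs to $G_j$ and vanishes on $V_j$, so $\la g,\cdot\ra\le p_j^{V_j}$. Hence (\ref{e:corner}) gives
$$
h(\bar c_1+z)\le\Phi_j(z)+4K\varrho-(j-1)\varrho/n\qquad\forall z.
$$
Taking $z=z_i$, $i<j$, we get $h(y_i)\le v_i$. Taking $z=\bar c_j-\bar c_1$, we get $h(\bar c_j)\le6K\varrho=24r/M\le r/4$. Together with (ii), this yields (c).

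\smallskip
$4^0$. Thus, for all $j\le N$,
$$
f(y_j)-\min_Yf\ge K\varrho/\Lambda=4R/M^6\ge\epsilon/M^6,
$$
which is (\ref{e:goal}).\qed

\section{Universality of Mirror Descent}\label{s:md}
We use MD in its dual averaging form \cite{NYu,Nes09}, with the stepsize absorbed in the d.-g.f.\ $\omega$:
$$
y_s\in\mathop{\rm Argmin}_{y\in Y}\Big[\omega(y)+\sum_{i<s}\la g(y_i),y\ra\Big],\qquad\lambda_s=1/t,\qquad1\le s\le t.\eqno{\rm(MD)}
$$

\begin{theorem}\label{th:md}
For every $t\ge1$ there is a bounded closed convex function $\omega$ on $Y$ such that, for every field $g:Y\to G$, the certificate produced by {\rm(MD)} has resolution at most
$$
O(1)[\kappa(t)\ln(2t)]^{3/2}\,\max_{s\le t}\sqrt{s/t}\;\Risk(s).
$$
\end{theorem}
The new ingredient is step $1^0$ of the proof. Step $2^0$ follows the idea of Pisier \cite{Pisier} and of Srebro, Sridharan and Tewari \cite{SST}.

\medskip\noindent
{\bf Proof.} $1^0$. Let $\chi$ be the support function of $Y$, and let $\Rad(t)$ be the supremum of $\bE\chi(\sum_{s\le t}\sigma_sg_s)$ over predictable $g_s\in G$. Put
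$$
\alpha=(2\kappa(t))^{3/2}\max_{s\le t}\sqrt{s/t}\,\Risk(s)\ge1/t .
$$
By (\ref{e:s}), $r\sqrt{\min[D(r),t]}\le\alpha\sqrt t$ for $r\ge1/t$. Hence $D(r)\le\alpha^2t/r^2$ for $r>\alpha$, and (R2) gives $\Rad(t)\le O(1)\alpha t\ln^{3/2}(2t)$. (For $\alpha>1$ this bound is trivial.)

$2^0$. Let $\tau$ be a geometric random variable on $\{0,1,\ldots\}$ with mean $t$, independent of the signs. Set
$$
\Psi(\xi)=\sup\bE\chi\Big(\xi+\sum_{s\le\tau}\sigma_sg_s\Big),
$$
the supremum being over predictable $g_s\in G$. The function $\Psi$ is convex and $\chi\le\Psi\le\chi+\Psi(0)$. Since $\Rad$ is nondecreasing and subadditive, $\Psi(0)\le\bE\lceil\tau/t\rceil\,\Rad(t)\le2\Rad(t)$.

Choosing $g_1=g\in G$ and conditioning on the first step, we get
$$
(t+1)\Psi(\xi)\ge\chi(\xi)+\tfrac t2[\Psi(\xi+g)+\Psi(\xi-g)].
$$
Therefore, for $y\in\partial\Psi(\xi)$,
$$
\Psi(\xi-g)\le2\Psi(\xi)-\Psi(\xi+g)+2\Psi(0)/t\le\Psi(\xi)-\la g,y\ra+2\Psi(0)/t.
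$$
Let $\omega$ be the Fenchel conjugate of $\Psi$. Its domain is $Y$, it is bounded there, and (MD) reads $y_s\in\partial\Psi(-\sum_{i<s}g(y_i))$. Summing the last inequality along the trajectory, we obtain
$$
\sum_{s\le t}\la g(y_s),y_s\ra+\chi\Big(-\sum_{s\le t}g(y_s)\Big)\le3\Psi(0)\le6\Rad(t).
$$
The left-hand side is $t$ times the resolution.\qed

\paragraph{Discussion.} The results have three limitations.
\begin{itemize}
\item They count oracle calls. We do not claim that the certifying procedure, or the function $\omega$, is cheap to compute.
\item The lower bound is proved for deterministic methods only.
\item Theorem \ref{th:low} holds for all rates, but Theorem \ref{th:cert} does not transfer rates faster than $1/t$. We do not know whether this restriction is necessary, nor whether $\kappa$ can be replaced by a power of the logarithm.
\end{itemize}

\section{Application examples}\label{s:app}
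Assume that some deterministic method, given an exact oracle, minimizes convex 1-Lipschitz functions over $Y$ with inaccuracy $ct^{-\alpha}$ after $t$ steps, $t=1,2,\ldots$, where $\alpha\le1$. Nothing else is assumed about this method.

\subsection{Primal recovery with an inexact LO oracle}
In the setting of \cite{CJN}, $X$ is a convex compact set, $\psi$ is convex, $F(x,y)=\la x,Ay+a\ra+\psi(y)$, and one wants to maximize $f_*(x)=\min_{y\in Y}F(x,y)$ over $X$. The dual problem is $(D)$ with $f(y)=\max_{x\in X}F(x,y)$. Let the LO oracle return $\delta$-maximizers $x_\delta(y)$ of $F(\cdot,y)$, and let the field $g(y)=A^*x_\delta(y)+\psi'(y)$ be bounded by $L_g$. This field need not be the subgradient field of any function, so the given method cannot be applied to it directly.

By \cite[Remark 2.1]{CJN}, the duality gap at $\widehat x=\sum_s\lambda_sx_\delta(y_s)$, $\widehat y=\sum_s\lambda_sy_s$ is at most the resolution plus $\delta$. By Theorem \ref{th:cert}, $t$ oracle calls therefore suffice for
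$$
f(\widehat y)-f_*(\widehat x)\le L_g\,c\,t^{-\alpha+o(1)}+\delta .
$$
The oracle error does not accumulate.

\subsection{Variational inequalities and saddle points}
If $g:Y\to G$ is monotone, then for all $u\in Y$
$$
\la g(u),\widehat y-u\ra\le\sum_s\lambda_s\la g(y_s),y_s-u\ra .
$$
So the variational inequality with operator $g$ can be solved within accuracy $c\,t^{-\alpha+o(1)}$ in $t$ calls. The resolution also bounds the inaccuracy in convex-concave saddle point and convex Nash equilibrium problems \cite{NOR}. In this range of rates, there is thus no geometry in which these nonsmooth problems have a worse deterministic convergence exponent than convex minimization.

\appendix
\section{Appendix: Proofs}
\subsection{Proof of Lemma \ref{l:corner}}\label{a:corner}
Let $k=L^d$, and fix $\eta=2^{-L}\varrho$ for the given $\varrho$. In the induction below the radius $\varrho$ varies, while $\eta$ stays fixed.

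A {\sl $K$-system} is a sequence of convex functions $\Phi_1\ge\ldots\ge\Phi_N$ such that $\Phi_j$ is $K$-Lipschitz w.r.t.\ $p_j$ and $|\Phi_j(0)|\le K\varrho$. It has a {\sl corner} at $j$ if (\ref{e:corner}) holds with $\eta$ in place of $\varrho/n$. The sum of a $K$-system and a $K'$-system is a $(K+K')$-system. It inherits the corners of both summands: add to $b_j$ a subgradient of the other summand.

We prove the following by induction on $a+i$, with a certain $K_1=O(1)L^4$:
\begin{quote}
If $|A|\le k^a$ and $\varrho=2^{i-1}\eta$, then there is a $K(a,i)$-system with corners at all $j\in A$ and $\dim V_j\le ik$, where $K(a,i)=(1+3LK_1i)^a$.
\end{quote}
The lemma is the case $a=d$, $i=L+1$, since $K(d,L+1)\le L^{7d}\le M^3$ and $(L+1)k\le M$.

\paragraph{$1^0$. Base.} If $A$ is empty, take $\Phi_j=0$. If $A=\{s\}$, take $\Phi_j(z)=p_{\max[j,s]}(z-z_s)$. If $i=0$, take $\Phi_j=p_j$ and use $p_j(z)\ge p_j(z_j)+p_j(z-z_j)-2\varrho$. In all cases $b_j=0$ and $V_j=\{0\}$. From now on $a,i\ge1$.

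\paragraph{$2^0$. Crowded indices.} For $j\in A$ let $B_j=\{s\in A:p_j(z_s-z_j)\le\varrho/4\}$, and call $j$ {\sl crowded} if $|B_j|>k^{a-1}$. Scan the crowded indices in increasing order, and select $j$ if $B_j$ misses the sets $B_s$ of the indices selected before. At most $k$ indices are selected; let $V$ be the span of their points.

For every crowded $j$ there is a selected $s\le j$ with $B_s\cap B_j\ne\emptyset$. As $p_j\le p_s$, we get $p_j^V(z_j)\le p_j(z_j-z_s)\le\varrho/2$. Apply the case $(a,i-1)$ to the crowded indices and the seminorms $p_j^V$, and add $V$ to the resulting subspaces. This gives a $K(a,i-1)$-system with corners at all crowded indices.

\paragraph{$3^0$. Clustering the other indices.} Put $\gamma=1/(8L)$, and join non-crowded indices $s<j$ by an edge if $p_j(z_s-z_j)\le\gamma\varrho$. We use the standard ball-growing argument (see \cite{LS}). Grow a ball around a vertex until the next layer is no larger than the ball; its radius is then less than $L$. Declare the ball a {\sl cluster}, postpone the layer, delete both, and continue in the remaining graph. The clusters obtained are pairwise non-adjacent and cover at least half of the vertices. They form one {\sl class}. Repeating with the postponed vertices, we get at most $L$ classes.

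Let $j$ be the largest index of a cluster. Every member is joined to $j$ inside the cluster by at most $2L$ edges, each of $p_j$-length at most $\gamma\varrho$. So the cluster lies in $B_j$ and has at most $k^{a-1}$ elements. By induction, every cluster $C$ has a $K'$-system $\Phi^C$ with corners on $C$, where $K'=K(a-1,i)$.

\paragraph{$4^0$. Separating the clusters.} We claim that there are affine functions $\ell_j$, $j\in A$, such that $\ell_j$ is $K_1$-Lipschitz w.r.t.\ $p_j$, $|\ell_j(z_j)|\le K_1\varrho$, and for $s<j$ in $A$
\begin{equation}\label{e:sep}
\ell_j(z_s)\le\ell_s(z_s);\qquad\ell_j(z_s)\le\ell_s(z_s)-4\varrho\quad\hbox{if }p_j(z_s-z_j)>\gamma\varrho.
\end{equation}
By scaling, let $\varrho=1$. Let $\Delta_j$ be the set of probability vectors on $\{s\in A:s\le j\}$. For $x\in\Delta_j$ put $\bar z(x)=\sum_sx_sz_s$ and $\Ent(x)=\sum_sx_s\ln x_s\in[-L,0]$. The functions
$$
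\omega_j(z)=\min_{x\in\Delta_j}\big[\Ent(x)+4L\gamma^{-1}p_j(z-\bar z(x))\big]
$$
do not increase with $j$. For $s\le j$ we have $-L\le\omega_j(z_s)\le0$, so a minimizer $x$ for $z=z_s$ satisfies $p_j(z_s-\bar z(x))\le\gamma/4$.

Let $(x^j,\xi_j)$ be a saddle point of $\Ent(x)+\la\xi,z_j-\bar z(x)\ra$ over $x\in\Delta_j$ and $\{\xi:\la\xi,\cdot\ra\le4L\gamma^{-1}p_j\}$. Put $\ell_j^0(z)=\Ent(x^j)+\la\xi_j,z-\bar z(x^j)\ra$, so that $\ell_j^0(z_j)=\omega_j(z_j)$. Let $s<j$, and let $x$ be a minimizer for $\omega_j(z_s)$. Since $\Ent$ is strongly convex with modulus 1 w.r.t.\ $\|\cdot\|_1$,
$$
\ell_s^0(z_s)\ge\omega_j(z_s)\ge\Ent(x)+\la\xi_j,z_s-\bar z(x)\ra\ge\ell_j^0(z_s)+\tfrac12\|x-x^j\|_1^2 .
$$
On the other hand, $p_j(z_s-z_j)\le\gamma/2+\|x-x^j\|_1$. So $\ell_j=32\gamma^{-2}\ell_j^0$ satisfies (\ref{e:sep}), with $K_1=128L\gamma^{-3}$.

\paragraph{$5^0$. Gluing.} Fix a class. For an index $j$ of the class lying in cluster $C$, put $\Psi_j=K'\ell_j+\Phi_j^C$. Then
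$$
\Phi_s=\max\big[-3K'K_1\varrho,\ \max\{\Psi_j:\ j\ge s,\ j\hbox{ in the class}\}\big],\qquad1\le s\le N,
$$
is a $3K'K_1$-system.

For $s<j$ in the class we have $\Psi_j(z_s)\le\Psi_s(z_s)$. If $s,j$ are in the same cluster $C$, this follows from the first inequality in (\ref{e:sep}) and $\Phi^C_j\le\Phi^C_s$. Otherwise it follows from the second inequality, since both cluster functions are at most $2K'\varrho$ in magnitude at $z_s$. Also $\Psi_s(z_s)\ge-3K'K_1\varrho$. Thus $\Phi_s\ge\Psi_s$ with equality at $z_s$, and $\Phi_s$ inherits the corner of $\Psi_s$.

Add the systems of all classes to the system from $2^0$. The sum has corners at all $j\in A$, and its constant is at most $K(a,i-1)+3LK_1K(a-1,i)\le K(a,i)$.\qed

\subsection{Proof of Proposition \ref{p:up}}\label{a:up}
If $\Res(t)\le16/t$, there is nothing to prove. So let $16/t\le\epsilon<\Res(t)$; note that $\epsilon<1$.

\paragraph{$1^0$.} Consider the $t$-round game in which a player names $y_s\in Y$ and an opponent replies with $h_s(\cdot)=\la g_s,\cdot-y_s\ra$, $g_s\in G$. The opponent wins if some $u\in Y$ has $h_s(u)<-\epsilon$ for all $s$. By the minimax theorem, this means that no certificate has resolution at most $\epsilon$. Since $\epsilon<\Res(t)$, the opponent has a winning strategy.

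In a non-terminal position won by the opponent, every $y\in Y$ has a winning reply $h$ with $h(y)=0$. By compactness, the maximum of finitely many winning replies exceeds $-\epsilon/2$ on $Y$. By the minimax theorem, there is a finitely supported distribution on winning replies with $\bE h\ge-\epsilon/2$ on $Y$. Fix one such distribution for every such position.

\paragraph{$2^0$.} Build a random binary tree of depth $t$ as follows. At each node draw $h^+,h^-$ independently from the distribution of its position, and append $h^\pm$ to the position in the branch $\pm$. Then follow independent signs $\sigma_s$. Choose $u\in Y$, as a function of $(h_s^{\sigma_s})_{s\le t}$ only, so that $h_s^{\sigma_s}(u)<-\epsilon$ for all $s$. Given this sequence, each $h_s^{-\sigma_s}$ still has the distribution of its position. So $\zeta_s:=h_s^{-\sigma_s}(u)+\epsilon$ has mean at least $\epsilon/2$.

Let $r$ run through the $O(1)\ln(2t)$ numbers $2^j\epsilon/4\le2$, $j=0,1,\ldots$, and let $N_r=|\{s:\zeta_s\ge r\}|$. Since $\zeta_s\le\epsilon/4+\sum_{r\le\zeta_s}r$, we get
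\begin{equation}\label{e:Nr}
t\epsilon/4\le\sum_rr\,\bE N_r .
\end{equation}

\paragraph{$3^0$.} Fix $r$ and condition on the tree. By (R1), there are at most $(8et/r)^{2D(r/4)}$ pairs of predictable sequences $(e_s^+,e_s^-)$ such that, for every $u$ and $\sigma$, one pair is within $r/4$ of $(h_s^+(u),h_s^-(u))$ for all $s$.

Say that a pair {\sl bets} at step $s$ if $\max[e_s^+,e_s^-]>r/2-\epsilon$, and that it {\sl wins} the bet if $e_s^{\sigma_s}\le r/2-\epsilon$. Each bet is won with conditional probability at most $1/2$. The pair tracking our point $u$ bets at least $N_r$ times and always wins. Hence
$$
{\rm Prob}\{N_r\ge x\}\le(8et/r)^{2D(r/4)}2^{-x},
$$
so that $\bE N_r\le\min[t,\ 2D(r/4)\log_2(8et/r)+2]$. Substituting this into (\ref{e:Nr}), noting that $r/4\ge1/t$, and letting $\epsilon\uparrow\Res(t)$, we obtain the proposition.\qed

\end{document}
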